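# The fastest possible crossover to Wigner–Dyson statistics of energy levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Rosenzweig–Porter Hamiltonian $H=A+\lambda G/N$, with $G$ in the Gaussian orthogonal or unitary ensemble, and ask how much the crossover can be accelerated by a free choice of the matrix $A$, independent of $G$. Level statistics are averaged over an energy window much wider than $(\log N/N)^{1/2}$ and compared in bounded-Lipschitz distances. Suppose that the statistics of $A$, observed on a fixed number of mean spacings, are at distance $\delta$ from the Wigner–Dyson ones. We prove that those of $H$ stay at distance at least $\exp(-C(1+\lambda^2)/\delta^2)$, up to an explicit finite-size error. In both symmetry classes, and for small $\delta$, we construct matrices for which the limiting distance is at most $\exp(-c\lambda^2/\delta^2)$ for all $\lambda\ge1$. The order of the exponent is therefore sharp in both parameters. We also show, without any moment condition, that a limit of the statistics at one value of $\lambda$ determines the limit at every other value.

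## 1 Introduction

Two kinds of level statistics are expected in simple quantum systems: Wigner–Dyson statistics when the classical motion is chaotic [1], and Poisson statistics when it is integrable [2]. The model of Rosenzweig and Porter [3],

$$H=A+\frac{\lambda}{N^\alpha}\,G, \tag{1.1}$$

connects the two. Here $A$ is an $N\times N$ diagonal matrix with independent entries of density $\nu$, and $G$ is drawn from the Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble.

The bulk statistics are of Wigner–Dyson type for $1/2\le\alpha<1$ [4, 5], and of Poisson type for $\alpha>1$ [6]. At $\alpha=1$ the unitary two-point function was computed in [7]. Datta and Kunz [8] treated all correlation functions in both symmetry classes. They found that, after unfolding, these depend only on $\beta$ and on the product of $\lambda$ with the density of states.

Independent entries are only the simplest choice of $A$, and for $\alpha<1$ the fine structure of a sufficiently regular $A$ is forgotten altogether [5]. This raises two questions at $\alpha=1$. For which $A$ does one obtain the crossover statistics of [8]? And how close to Wigner–Dyson statistics can a well chosen $A$ bring $H$, at a given coupling?

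Earlier work follows Dyson's Brownian motion [9] forwards in the time $t=\lambda^2$. Relaxation from Poisson levels and from equally spaced levels was studied in [10, 11]. Infinite systems were constructed in [11, 12], and more generally by Assiotis and Li [13]. The latter allow all configurations with a finite reciprocal-square tail when $\beta=2$, but need regularly spaced data when $\beta=1$. Suzuki [14] proved that there is no spectral gap for $\beta=2$, so that some perturbations of equilibrium relax slowly. Bourgade and Huang [15] characterized the equilibrium by its loop equations. None of these results bounds the speed of relaxation for every initial spectrum.

We answer both questions for energy-averaged statistics. Starting at a small local distance $\delta$ from Wigner–Dyson statistics, the least distance attainable at coupling $\lambda\ge1$, as $N\to\infty$, lies between $e^{-C\lambda^2/\delta^2}$ and $e^{-c\lambda^2/\delta^2}$. The crossover statistics of [8] appear if and only if $A$ has Poisson statistics in the limit. We do not determine the best constants, and we make no claim at a fixed, unaveraged energy.

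The method is to run the evolution backwards by a truncated Taylor series, an idea used for matrix entries in the reverse heat flow of [16]. We apply it to products of traces of advanced and retarded Green's functions. The energy average removes the drift caused by distant levels. A cutoff of the Ehrenpreis–Hörmander type [17] then gives pointwise estimates, which is why no moments are needed. The unitary example rests on the band-limitation of the circular ensemble, exploited by Rains [18] and by Lagarias and Rodgers [19]. The orthogonal ensemble is not band-limited. There we modulate only every second level and use the classical integration over alternate variables [20].

## 2 Level statistics

From now on $\alpha=1$, $t=\lambda^2$ and $\beta\in\{1,2\}$. We normalize $G$ by $\mathbb E|G_{ij}|^2=1$ for $i\ne j$ and $\mathbb EG_{ii}^2=2/\beta$. The real diagonal matrix $A$ is arbitrary, either deterministic or random and independent of $G$.

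Fix an energy $E_0$ and put $x_j=N(E_j-E_0)$, where the $E_j$ are the eigenvalues of $H$. For $\ell\ge1$, let $y$ be an independent variable with density $\omega(y)=\ell^{-1}(1-|y|/\ell)_+$. We denote by $\mu_t$ the law of the configuration $\{x_j-y\}$, and set

$$\varepsilon_N=2N\ell^{-2}\log(3\ell). \tag{2.1}$$

The Wigner–Dyson law $\sigma$ is the $\mathrm{Sine}_\beta$ process of density one. Other densities correspond to a change of the unit of energy.

Write $[h]=\sum_{x\in\xi}h(x)$ and $\psi(x)=(1+x^2)^{-1}$. Let $\mathcal X$ be the space of configurations $\xi$, multiple points allowed, with $[\psi]<\infty$. We give it the metric

$$\operatorname{dist}(\xi,\xi')=\sup\bigl\{|[h]_\xi-[h]_{\xi'}|:\ h\text{ Lipschitz},\ |h|\le\psi,\ |h'|\le\psi\bigr\}.$$

This is a Polish space, whose topology is that of weak convergence of the finite measures $\psi\xi$. Weak convergence of laws on $\mathcal X$ is metrized by

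$$D(\mu,\mu')=\sup\bigl\{|\mu(F)-\mu'(F)|:\ |F|\le1,\ \operatorname{Lip}F\le1\bigr\}.$$

Allowing only those $h$ which vanish outside $(-J,J)$ gives local versions $\operatorname{dist}_J$ and $D_J\le D$.

If $\mathbb E\#\{j:|x_j|\le2\ell\}\le C\ell$, the mean of $\sum_{|x|>R}\psi(x)$ under $\mu_t$ is at most $2C/R+N/\ell^2$. In that case, when $\varepsilon_N\to0$, convergence in $D$ is the usual convergence in distribution of point processes. The condition is automatic if $\ell$ is of order $N$.

**Theorem 1.** *For each $J\ge1$ there is a constant $C$ such that, for all $N,A,E_0,\ell,\lambda$ and $0<\delta\le1$,*

$$D_J(\mu_0,\sigma)\ge\delta\quad\Longrightarrow\quad D(\mu_t,\sigma)\ge\exp\Bigl(-\frac{C(1+\lambda^2)}{\delta^2}\Bigr)-\varepsilon_N .$$

**Theorem 2.** *There are constants $J\ge1$ and $c,\delta_0>0$ with the following property. For $\beta=1,2$ and $0<\delta\le\delta_0$ there are random diagonal matrices $A_N$, not depending on $\lambda$, whose laws $\mu^N_t$, with $E_0=0$ and $\ell=N^{2/3}$, converge in $D$ to laws $\mu_t^\infty$ satisfying*

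$$D_J(\mu^\infty_0,\sigma)\ge\delta,\qquad D(\mu^\infty_t,\sigma)\le\exp\Bigl(-\frac{c\lambda^2}{\delta^2}\Bigr)\quad\text{for all }\lambda\ge1 .$$

**Theorem 3.** *Take any sequence of matrices $A_N$ and of windows with $\varepsilon_N\to0$. If $\mu_t^N$ converges in $D$ for one $t\ge0$, it converges for every $t\ge0$. The limit at any one time determines the limits at all times, independently of the sequence. If one of them is $\sigma$, all of them are.*

Consider in particular the model of [8], with $\nu$ bounded and continuous, $\nu(E_0)=1$, $\ell=o(N)$ and $\varepsilon_N\to0$. Then $\mu_0^N$ tends to the Poisson process of density one, so $\mu^N_t$ has a limit, the crossover law. By Theorem 3, another sequence produces this law at the same $\lambda$ exactly when its $\mu_0^N$ tends to the same Poisson process.

### 2.1 The evolution equation for finite matrix size

The $x_j$ are the eigenvalues of $N(A-E_0)+\sqrt t\,G$. By Itô's formula for matrix Brownian motion, averages of the smooth functions of traces used below evolve with Dyson's generator [9]

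$$L=\frac1\beta\sum_j\partial_j^2+\sum_{j\ne l}\frac{1}{x_j-x_l}\,\partial_j .$$

Fix $\eta\ge1$ and define

$$r_\pm(x)=\frac{\eta}{x\mp i\eta},\qquad Y=[r_+r_-],\qquad v=\Bigl[\frac{x}{x^2+\eta^2}\Bigr],\qquad \partial=\sum_j\partial_j .$$

Then $[r_\pm]=\eta v\pm iY$. A *word* of length $d$ is a product of $d$ factors $r_\pm$. A word $h$ of length at least two satisfies $|[h]|\le Y$. The quantity $v$ has no such bound, and we remove it by passing to

$$\mathcal L\Phi=L\Phi+\partial(v\Phi)=(L+v\partial)\Phi+(\partial v)\Phi . \tag{2.2}$$

Let $h$ be a word of length $d\ge2$. Then $h'=-\eta^{-1}\sum_g g$, a sum over $d$ words $g=r_{s_1}\cdots r_{s_{d+1}}$. Write $g_{\le l}=r_{s_1}\cdots r_{s_l}$ and $g_{\ge l}=r_{s_l}\cdots r_{s_{d+1}}$. Telescoping gives

$$\frac{g(x)-g(x')}{x-x'}=-\frac1\eta\sum_{l=1}^{d+1}g_{\le l}(x)\,g_{\ge l}(x').$$

Insert this in the symmetrized drift term of $L[h]$. Only $l=1$ and $l=d+1$ produce $v$, and its total contribution is $-v[h']$. Hence

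$$(L+v\partial)[h]=\Bigl(\frac1\beta-\frac12\Bigr)[h'']+\frac1{2\eta^2}\sum_g\Bigl\{i(s_1+s_{d+1})Y[g]+\sum_{l=2}^{d}[g_{\le l}][g_{\ge l}]\Bigr\}. \tag{2.3}$$

For a smooth function $\varphi$ of $[h_1],\dots,[h_p]$ we have

$$(L+v\partial)\varphi=\sum_a\varphi_a\,(L+v\partial)[h_a]+\frac1\beta\sum_{a,b}\varphi_{ab}\,[h_a'h_b'],\qquad \partial v=-\frac{[r_+^2]+[r_-^2]}{2\eta^2}. \tag{2.4}$$

Thus $\mathcal L\varphi$ involves only words of length at least two, and does not contain $N$. We use these formulas to define $\mathcal L$ on all of $\mathcal X$.

The term added in (2.2) is a derivative with respect to the energy. Integration by parts in $y$ gives

$$\mu_t(\partial(v\Phi))=\mathbb E\int\omega'(y)\,(v\Phi)(\{x_j-y\})\,dy .$$

Now $|\omega'|\le\ell^{-2}$, and each level contributes at most $2\log(3\ell)$ to $\int_{-\ell}^{\ell}|v|\,dy$. Therefore, whatever $A$ is,

$$\Bigl|\frac d{dt}\mu_t(\Phi)-\mu_t(\mathcal L\Phi)\Bigr|\le\varepsilon_N\|\Phi\|_\infty . \tag{2.5}$$

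### 2.2 Powers of the generator

Fix $M\ge1$ and an integer $k\ge1$. There is a smooth function $0\le\chi\le1$, equal to $1$ on $(-\infty,M]$ and to $0$ on $[2M,\infty)$, with

$$|\chi^{(j)}|\le(6k/M)^j\qquad(j\le2k).$$

To obtain it, convolve the indicator of $(-\infty,M]$ with $2k$ smooth probability densities on $[0,M/2k]$, each having a derivative of $L^1$ norm at most $6k/M$.

A *monomial* is a function $\chi^{(j)}(Y)[h_1]\cdots[h_p]$, where $p\ge0$ and the $h_a$ are words of lengths $d_a\ge2$. Its *order* is $j$, its *degree* is $\sum d_a$, and its *weight* is

$$(6k/M)^j\prod_a w(d_a),\qquad w(d)=4^d\bigl(1+M/d^2\bigr).$$

An *observable* $\Phi$ is a finite linear combination of monomials. Its order and degree are the largest that occur. Its weight $W(\Phi)$ is the sum of the weights multiplied by the moduli of the coefficients. These notions refer to a given representation. Observables are bounded and continuous on $\mathcal X$.

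If $\Phi$ has order at most $2k$, then $|\Phi|\le W(\Phi)$, because $|[h]|\le2M\le w(d)$ wherever $Y\le2M$. If its order is less than $2k$ and its degree is at most $7k$, then also

$$\operatorname{Lip}\Phi\le19k\eta^2\,W(\Phi). \tag{2.6}$$

Indeed, $[h]$ is $d\eta^2$-Lipschitz. Projecting each $[h_a]$ onto the disc of radius $2M$ leaves a monomial unchanged and writes it as a product of bounded Lipschitz functions.

**Lemma 1.** *There is an absolute constant $C_1$ such that, if $\Phi$ has order $0$ and degree at most $k$, then for $j\le k$ the function $\mathcal L^j\Phi$ is an observable of order at most $2j$ and degree at most $7k$, with*

$$W(\mathcal L^j\Phi)\le\bigl(C_1k(k+M)/\eta^2\bigr)^jW(\Phi).$$

*Proof.* The weights satisfy $w(2)\le20M$, $w(d+1)\le4w(d)$ and $w(d+d'+2)\le16w(d)w(d')$. Moreover

$$\sum_{l=2}^{d}w(l)\,w(d+2-l)\le C(d+M)\,w(d).$$

For the last inequality, the larger of $l$ and $d+2-l$ is at least $d/2$, and the sum of $1+M/l^2$ over the smaller one is at most $2(d+M)$.

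It follows that $\eta^2$ times (2.3) has weight at most $Cd(d+M)w(d)$. Also $\eta^2[h_a'h_b']$ has weight at most $16d_ad_b\,w(d_a)w(d_b)$.

Apply $\eta^2\mathcal L$ to a monomial of degree $d\le7k$, using (2.4). Relative to the weight of the monomial, the contributions are bounded as follows.

- Terms in which the cutoff is not differentiated give $Cd(d+M)$, apart from the term $\partial v$, which gives $20M$.
- Terms in which it is differentiated once give $(6k/M)\,w(2)\,C(M+d)$.
- The term in which it is differentiated twice gives $C(6k/M)^2w(2)^2$.

The total is at most $C_1k(k+M)$. The order rises by at most $2$ and the degree by at most $6$, so the step can be repeated $k$ times. ∎

**Lemma 2.** *Let $M\le k$, and let $\Phi$ have order $0$, degree at most $k$ and weight at most $B^k$. For $s,t\ge0$ put*

$$\tau=\frac{2C_1|s-t|k}{\eta^2},\qquad \Psi=\sum_{j<k}\frac{(s-t)^j}{j!}\mathcal L^j\Phi .$$

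*Then $W(\Psi)\le(Be^\tau)^k$, and*

$$|\mu_s(\Phi)-\mu_t(\Psi)|\le(eB\tau)^k+\varepsilon_N|s-t|(Be^\tau)^k . \tag{2.7}$$

*Proof.* Lemma 1 gives $|s-t|^jW(\mathcal L^j\Phi)\le(\tau k)^jB^k$, and hence the bound on $W(\Psi)$. The function

$$t'\longmapsto\sum_{j<k}\frac{(s-t')^j}{j!}\,\mu_{t'}(\mathcal L^j\Phi)$$

equals $\mu_s(\Phi)$ at $s$ and $\mu_t(\Psi)$ at $t$. By (2.5), its derivative between these times is $(s-t')^{k-1}\mu_{t'}(\mathcal L^k\Phi)/(k-1)!$, up to an error $\varepsilon_N(Be^\tau)^k$. Integrate, and use $k!\ge(k/e)^k$. ∎

The sign of $s-t$ plays no role in this lemma.

### 2.3 The circular ensembles

We call a sequence of families $(\mu^N_t)_{t\ge0}$ an *approximate solution* if, for every $\eta$ and every observable, the left side of (2.5) tends to zero uniformly in $t$. For such a sequence, (2.7) holds with its last term replaced by $o(1)$. Matrix models with $\varepsilon_N\to0$ are approximate solutions. We need one more example.

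Let $\sigma_n$ be the circular ensemble of $n$ points on $\mathbb R/n\mathbb Z$, with density proportional to $\prod_{j<l}|\sin(\pi(x_j-x_l)/n)|^\beta$. It is reversible for the circular Brownian motion [9], with generator

$$L_n=\frac1\beta\sum_j\partial_j^2+\frac\pi n\sum_{j<l}\cot\frac{\pi(x_j-x_l)}n\,(\partial_j-\partial_l).$$

The *lift* of a law on the circle is obtained by extending the configuration periodically and shifting it uniformly. It is a translation invariant law on $\mathcal X$ of density one.

The lifts of circular Brownian motions, with any initial laws, form an approximate solution as $n\to\infty$. To see this, define $v$ on periodic configurations by its principal value, and apply (2.3) to $\xi\cap[-R,R]$. At a point $x$ of this set, the drift differs from the circular one by $O(\log R)$, and by $O((1+|x|)/R)$ when $|x|\le R/2$. Since $h'=O(|x|^{-3})$, the limit $R\to\infty$ gives (2.3) with $L_n$ in place of $L$.

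In (2.4), the coefficient $[h_a'h_b']$ acquires cross terms between different periodic images of one point. At least one of the two images is at distance $n/2$ or more from the origin, so these terms total $O(n^{-2})$, uniformly in the configuration. Finally, $\partial(v\Phi)$ vanishes on averaging over the shift. This proves the claim.

The lifts of $\sigma_n$ are constant in time and converge to $\sigma$ [20]. Consequently

$$\sigma(\mathcal L\Phi)=0\quad\text{for every observable }\Phi. \tag{2.8}$$

We shall use three further facts that follow from the classical formulas in [20]. The two-point functions of the $\sigma_n$ are uniformly bounded. The two-level cluster function of $\sigma$ is integrable. Lastly, the $m$-point function of $\sigma$ is a determinant or Pfaffian with bounded entries, hence at most $C^mm^{m/2}$ by Hadamard's inequality. Expanding $\prod_x(1+(e^{a\psi(x)}-1))$ then gives

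$$\sigma\bigl(e^{a[\psi]}\bigr)<\infty\quad\text{for all }a>0. \tag{2.9}$$

## 3 The lower bound for finite matrix size

Constants in this section depend only on $J$. We shall prove that for every integer $K\ge1$,

$$D_J(\mu_0,\sigma)\le\frac{C'}K+e^{C'(1+t)K^2}\bigl(D(\mu_t,\sigma)+\varepsilon_N\bigr). \tag{3.1}$$

Theorem 1 follows on taking $K=\lceil2C'/\delta\rceil$.

**Expansion of a local function.** Let $|F|\le1$, with $F$ 1-Lipschitz for $\operatorname{dist}_J$. Define

$$F_m(x_1,\dots,x_m)=\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}F(\{x_i\}_{i\in S}).$$

This function is bounded by $2^m$, is $2^m$-Lipschitz in each variable, and vanishes outside $(-J,J)^m$. Let $U_m(g)$ be $1/m!$ times the sum of $g$ over ordered $m$-tuples of points of $\xi$ with distinct labels. Möbius inversion gives $F=\sum_mU_m(F_m)$.

Let $\mathcal N\le(1+J^2)[\psi]$ be the number of points in $(-J,J)$. The remainder $F-\sum_{m<K}U_m(F_m)$ vanishes if $\mathcal N<K$. Otherwise its modulus is at most

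$$1+\sum_{m<K}\frac{(2\mathcal N)^m}{m!}\le\frac{(4\mathcal N)^K}{K!}. \tag{3.2}$$

Take an integer $\eta\ge\max(K,2J)$. For $1\le m<K$, let $\tilde F_m$ be obtained by applying the operator $\mathcal T_{K/m}$ of Lemma A.2 in each variable, and put $\tilde F_0=F_0$. The resolution is lowered to $K/m$ so that the total degree does not grow with $m$. Replacing one variable at a time, we get

$$|\tilde F_m-F_m|\le\frac{m^2C^m}{K}\prod_{i=1}^m\psi(x_i). \tag{3.3}$$

Lemma A.1, with $f=2\psi$ and $\epsilon=1/2$, gives a function $\psi\le\tilde\psi\le3\psi$. It is a combination of words of lengths in $[2,K_0\eta]$, with coefficients of total modulus at most $K_0$. Here $K_0\ge3$ is an absolute integer. By (3.2) and (3.3), for a suitable constant $a\ge1$,

$$|F-Q|\le R,\qquad Q=\sum_{m<K}U_m(\tilde F_m),\qquad R=\frac1K\sum_{m<K}\frac{(a[\tilde\psi])^m}{m!}+\frac{(a[\tilde\psi])^K}{K!}.$$

Since $z^K/K!\le2^{-K}e^{2z}$ for $z\ge0$, (2.9) gives $\sigma(R)\le C/K$.

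**Weights.** Choose $k=M=K_0K\eta$ and write $\chi$ for $\chi(Y)$. We claim that $\chi$, $\chi Q$ and $\chi R$ are observables of order $0$, degree at most $k$ and weight at most $B^k$, where $B$ depends only on $J$.

For $\chi R$, the function $[\tilde\psi]$ has weight at most $K_04^{K_0\eta}(1+M)$. This is at most $C^\eta$, because $M\le K_0\eta^2$, and only powers up to $K$ occur.

For $\chi Q$, Lemma A.2 shows that $\tilde F_m$ is a combination of products $h_1(x_1)\cdots h_m(x_m)$. The words have length at least two and total length at most $2m+K\eta\le k$. The coefficients have total modulus at most $2^m3^{m+K\eta}$. The sum of such a product over distinct labels equals

$$\sum_{\varpi\in S_m}\operatorname{sgn}(\varpi)\prod_{\text{cycles }c\text{ of }\varpi}\Bigl[\prod_{i\in c}h_i\Bigr].$$

Each term has weight at most $4^k(1+M)^m\le C^k$, and the number of terms is cancelled by the factor $1/m!$ in $U_m$. This proves the claim.

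**Going back to time zero.** Take $\eta=\lceil C_2(1+t)\rceil K$, with $C_2\ge2J$ so large that $eB\tau\le1/2$ in Lemma 2 with $s=0$. This is possible because $\tau\le2C_1K_0/C_2$.

By (2.8), $\sigma(\Psi)=\sigma(\Phi)$. Hence (2.6), (2.7) and $t\le\eta\le k$ give, for each of our three observables,

$$|\mu_0(\Phi)-\sigma(\Phi)|\le\Delta:=2^{-k}+e^{Ck}\bigl(D(\mu_t,\sigma)+\varepsilon_N\bigr).$$

We have $|F-\chi Q|\le1-\chi+\chi R$, and $\sigma(1-\chi)\le\sigma(Y)/M=\pi\eta/M\le\pi/K$. Therefore

$$|\mu_0(F)-\sigma(F)|\le\Delta+(\mu_0+\sigma)(1-\chi+\chi R)\le3\Delta+C/K .$$

Since $K\le k\le C(1+t)K^2$, this proves (3.1) and Theorem 1. ∎

## 4 The limit of infinite matrix size

By (2.8) the constant family $\sigma$ is an approximate solution. Theorem 3 is therefore contained in the following statement.

**Proposition 1.** *Let $(\mu^N_t)$ be an approximate solution, and suppose that $\mu_t^N\to\mu$ in $D$ for one $t\ge0$. Then for every $s\ge0$, the laws $\mu_s^N$ converge in $D$ to a law depending only on $\beta$, $\mu$ and $s-t$.*

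*Proof.* We first establish tightness. Let $\gamma>0$, and take $k=1$ and $M=\gamma\eta^2\ge1$. Lemma 1 gives $|\mathcal L\chi(Y)|\le2C_1\gamma$, so that

$$\limsup_N\mu_s^N(Y\ge2\gamma\eta^2)\le\mu(Y>\gamma\eta^2)+2C_1\gamma|s-t| .$$

At every point of $\mathcal X$, $Y/\eta^2=[(x^2+\eta^2)^{-1}]\to0$ as $\eta\to\infty$. The left side is nonincreasing in $\gamma$, and the last term can be made arbitrarily small. Hence

$$\lim_{\eta\to\infty}\limsup_N\mu_s^N(Y>\gamma\eta^2)=0\quad\text{for every }\gamma>0. \tag{4.1}$$

Since $[\psi]\le Y$ and $\sum_{|x|>\eta}\psi(x)\le2Y/\eta^2$, the laws $\mu_s^N$ are tight on $\mathcal X$.

It remains to identify the limit of $\mu_s^N(e^{-[f]})$ for $f$ in the class $\mathcal F$ of Appendix A. Fix $0<\epsilon\le1/2$, and take $K$ and $f_\eta$ from Lemma A.1. Then $|e^{-[f_\eta]}-e^{-[f]}|\le\epsilon$. Put

$$M=\gamma\eta^2,\qquad b=2KM,\qquad m=\bigl\lceil\sqrt{b/\epsilon}\,\bigr\rceil,\qquad k=\lceil mK\eta+M\rceil .$$

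Where $Y\le2M$ we have $0\le[f_\eta]\le b$. Let $p$ be the polynomial of Lemma A.3, and set $\Phi=\chi(Y)\,p([f_\eta])$. Then

$$|\Phi-e^{-[f]}|\le2\epsilon+\mathbf 1\{Y>M\}.$$

The degree of $\Phi$ is at most $k$. The function $1-2[f_\eta]/b$ has weight at most $3\cdot4^{K\eta}$, and the coefficients of the Chebyshev polynomial $T_j$ have total modulus at most $3^j$. Thus $W(\Phi)\le(9\cdot4^{K\eta})^m\le36^k$.

As $\eta\to\infty$, the ratio $k/\eta^2$ tends to $K\sqrt{2K\gamma/\epsilon}+\gamma$. We can therefore fix $\gamma$ so small that $36e\tau\le1/2$ for all large $\eta$. Lemma 2 and (4.1) give, for all large $\eta$,

$$\limsup_N\bigl|\mu_s^N(e^{-[f]})-\mu(\Psi)\bigr|\le3\epsilon .$$

The bounded continuous function $\Psi$ does not depend on the sequence. So all limit points of $\mu_s^N(e^{-[f]})$, over all approximate solutions with limit $\mu$ at time $t$, lie within $6\epsilon$ of each other. Letting $\epsilon\to0$ completes the proof. ∎

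## 5 The fastest crossover

For $\kappa\in(2\pi\mathbb Z/n)^n$, let $S_\kappa$ be the sum of $\exp(i\sum_j\kappa_jx_j)$ over all permutations of the variables. Let $V(a)$ be the span of the $S_\kappa$ with $|\kappa|^2=\sum_j\kappa_j^2<a$. The next lemma is proved in Sections 6 and 7.

**Lemma 3.** *Let $n\ge4$ be even, and let $q\in2\pi\mathbb Z$ with $q\ge8\pi$. There are symmetric functions $u_0=1,u_1,\dots,u_n$ such that $u=\sum_pu_p\ge0$ and*

1. *$|u_p|\le\binom np$;*
2. *$u_p$ is orthogonal to $V(pq^2/16)$ in $L^2(\sigma_n)$;*
3. *$\sigma_n\bigl(u\sum_je^{iqx_j}\bigr)\ge n/5$.*

We deduce Theorem 2 from it. By property 2, $u\sigma_n$ is a probability measure. Start the circular Brownian motion from it, and let $\tilde\mu^n_t$ be the lift at time $t$. The lifts have density one, so they are tight. Pass to a subsequence along which $\tilde\mu_0^n$ converges to a translation invariant law $\mu_0^\infty$, of density at most one. By Proposition 1, $\tilde\mu_t^n$ has a limit $\mu_t^\infty$ for every $t$.

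**The matrices.** A sample $\xi$ of $\mu_0^\infty$ is almost surely infinite or empty. In the first case let the diagonal entries of $NA_N$ be its $N$ points nearest to the origin. In the second let $A_N$ be the identity, whose levels contribute $O(1/N)$ to the distance.

The configuration $\xi-y$ has law $\mu_0^\infty$. With probability at least $1-4\ell/N$, all omitted points lie outside $[-2\ell,2\ell]$, and such points contribute at most $2/\ell$ to the mean distance. Thus $\mu_0^N\to\mu_0^\infty$. Proposition 1 gives $\mu_t^N\to\mu_t^\infty$ for every $t$.

**The distance at time $t$.** The operator $L_n$ is triangular [21]. Indeed, with $z_j=e^{2\pi ix_j/n}$ and integers $a>b$,

$$\cot\frac{\pi(x_1-x_2)}n(\partial_1-\partial_2)(z_1^az_2^b+z_1^bz_2^a)=-\frac{2\pi(a-b)}n\Bigl(z_1^az_2^b+z_1^bz_2^a+2\sum_{b<c<a}z_1^cz_2^{a+b-c}\Bigr).$$

Hence $L_nS_\kappa$ equals

$$-\Bigl(\frac{|\kappa|^2}\beta+\frac\pi n\sum_{j<l}|\kappa_j-\kappa_l|\Bigr)S_\kappa$$

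plus a combination of the $S_{\kappa'}$ with $|\kappa'|<|\kappa|$. The spaces $V(a)$ are finite-dimensional and invariant, and their union is dense among symmetric functions. The self-adjoint semigroup $e^{tL_n}$ therefore has norm at most $e^{-at/\beta}$ on $V(a)^\perp$. Properties 1 and 2 give

$$\|e^{tL_n}u\|_{L^2(\sigma_n)}\le\sum_p\binom np\gamma^p\le e^{n\gamma},\qquad\gamma=e^{-q^2t/32}. \tag{5.1}$$

Let $F$ be real, with $|F|\le1$ and $\operatorname{Lip}F\le1$. Let $\bar F$ be its average over the shifts of the periodic configuration, and $m_F$ a median of $\bar F$ under $\sigma_n$. Appendix B shows that

$$\sigma_n(|\bar F-m_F|\ge a)\le8e^{-c_0na^6}\qquad(a>0), \tag{5.2}$$

with $c_0>0$ absolute. By (5.1) and the Cauchy–Schwarz inequality, the same event has probability at most $3\exp(n\gamma-c_0na^6/2)$ at time $t$. This tends to zero when $c_0a^6>2\gamma$. Since also $\sigma_n(\bar F)-m_F\to0$, we obtain

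$$D(\mu_t^\infty,\sigma)\le(2\gamma/c_0)^{1/6}=Ce^{-q^2t/192}. \tag{5.3}$$

**The distance at time zero.** Put $\phi(x)=J^{-1}(1-|x|/J)_+$ and $Z=|[e^{iqx}\phi]|$. The cluster function of $\sigma$ is integrable, so

$$\sigma(Z^2)\le C\|\phi\|_2^2+|\hat\phi(q)|^2\le C/J,$$

uniformly in $q\ge8\pi$. Fix $J$ so that $\sigma(Z)\le1/10$.

On a periodic configuration, the average of $Z$ over shifts is at least $n^{-1}|\sum_{j=1}^ne^{iqx_j}|$. Property 3 thus gives $\tilde\mu_0^n(Z)\ge1/5$.

The function $g(x)=2\bigl(\sin(x/2J)/(x/2J)\bigr)^2$ majorizes $\phi$, and its Fourier transform is supported in $[-1,1]$. For every shift, $[g]^2$ therefore belongs to $V(q^2/16)$. By property 2 it has the same mean under $u\sigma_n$ as under $\sigma_n$. Hence $\tilde\mu_0^n(Z^2)\le C$, uniformly in $n$ and $q$, and

$$\mu_0^\infty(\min(Z,q))-\sigma(\min(Z,q))\ge\frac1{10}-\frac Cq .$$

The function $\min(Z,q)$ is bounded by $q$ and is $Cq$-Lipschitz for $\operatorname{dist}_J$. So $D_J(\mu_0^\infty,\sigma)\ge c_1/q$ for all large $q$.

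Given a small $\delta$, choose the largest $q\in2\pi\mathbb Z$ with $q\le c_1/\delta$. For $t\ge1$ the prefactor in (5.3) can be absorbed in the exponent, and Theorem 2 follows. ∎

## 6 Unitary case: The modulated ensemble

For $\beta=2$ we take

$$u=\prod_{j=1}^n(1+\cos qx_j),$$

and let $u_p$ be the $p$-th elementary symmetric function of the $\cos qx_j$. Property 1 is clear.

The density of $\sigma_n$ is a trigonometric polynomial whose frequencies in each variable have modulus less than $2\pi$. If $\sigma_n(u_pS_\kappa)\ne0$, then at least $p$ of the $\kappa_j$ satisfy $|\kappa_j|\ge q-2\pi\ge q/4$. This is property 2.

All frequencies of $u\sum_je^{iqx_j}$ are multiples of $q$. Only its constant term survives the integration, and this term is $n/2$. This is property 3.

## 7 Orthogonal case: The modulated ensemble

Let $\beta=1$ and $n=2m$. A configuration on the circle splits into two classes of alternate points. We define $u$ as the average, over the two classes $\{y_1,\dots,y_m\}$, of

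$$\prod_{b=1}^m(1+\cos qy_b).$$

Let $u_p$ be the part of degree $p$ in the cosines, so that $u_p=0$ for $p>m$. Property 1 is again clear.

Let $\varphi(y)$ be symmetric and $n$-periodic, and let $\varphi^*$ be its average over the two classes. Up to a constant factor, $\sigma_n(\varphi^*S_\kappa)$ is the integral of $\varphi\,S_\kappa\prod_{j<l}\sin(\pi(x_l-x_j)/n)$ over the points $x=(y_1,z_1,\dots,y_m,z_m)$ with

$$0\le y_1<\dots<y_m<n,\qquad y_b<z_b<y_{b+1},\qquad y_{m+1}=y_1+n .$$

The product of sines is positive there. It is a constant multiple of $\det(e^{i\theta_ax_j})$, where

$$\theta_a=\frac{2\pi}n\Bigl(a-\frac{n+1}2\Bigr),\qquad a=1,\dots,n,\qquad|\theta_a|<\pi .$$

Multiplication by $S_\kappa$ gives a sum of determinants $\det(e^{i\zeta_ax_j})$, in which $\zeta-\theta$ is a permutation of $\kappa$. Each $\zeta_a$ is an odd multiple of $\pi/n$.

Introduce the column $I(y)=(e^{i\zeta_ay}/i\zeta_a)_a$. Integration over $z_b$ replaces its column by $I(y_{b+1})-I(y_b)$, and $I(y_{m+1})=-I(y_1)$. The linear map taking the $I(y_b)$ to these differences has determinant $2(-1)^m$. The resulting determinant is symmetric in $y$. Each $\zeta$ therefore contributes a fixed constant times

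$$\int_{[0,n]^m}\varphi(y)\,\det\bigl(I'(y_1),I(y_1),\dots,I'(y_m),I(y_m)\bigr)\,dy . \tag{7.1}$$

The determinant in (7.1) is a combination of exponentials $\prod_be^{i(\zeta_{a_b}+\zeta_{a'_b})y_b}$, where the pairs $\{a_b,a_b'\}$ partition $\{1,\dots,n\}$. When $\varphi^*=u_p$, a nonzero integral requires $p$ disjoint pairs with $|\zeta_a+\zeta_{a'}|=q$. Each such pair involves a component of $\kappa$ of modulus at least $q/2-\pi\ge q/4$. This proves property 2.

When $\varphi^*=u$, de Bruijn's formula [22] expresses (7.1) as $m!$ times the Pfaffian with entries

$$\Bigl(\frac1{i\zeta_{a'}}-\frac1{i\zeta_a}\Bigr)\int_0^n(1+\cos qy)\,e^{i(\zeta_a+\zeta_{a'})y}\,dy .$$

The choice $\zeta=\theta$ corresponds to $\sigma_n(u)=1$, and only the pairing of each $\theta_a$ with $-\theta_a$ contributes. Inserting $\sum_je^{iqx_j}$ gives a sum over $a$, in which $\theta_a$ alone is replaced by $\theta_a+q$. The same pairing is still the only one to contribute, and just one of its factors changes. Taking the ratio,

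$$\sigma_n\Bigl(u\sum_je^{iqx_j}\Bigr)=\frac14\sum_{a=1}^n\Bigl(1+\frac{\theta_a}{\theta_a+q}\Bigr)\ge\frac n4\cdot\frac67\ge\frac n5 .$$

This completes the proof of Lemma 3. ∎

## Appendix A: Three approximation lemmas

Let $\mathcal F$ consist of the functions $\psi g$, where $g$ is a polynomial in $(x\pm i)^{-1}$ which is real and bounded below by a positive constant on $\mathbb R$. By the Stone–Weierstrass theorem on $\mathbb R\cup\{\infty\}$, every nonnegative continuous function of compact support is a limit of such functions in the norm $\sup|\cdot|/\psi$. Hence the averages of $e^{-[f]}$, $f\in\mathcal F$, determine a law on $\mathcal X$.

**Lemma A.1.** *For $f\in\mathcal F$ and $\epsilon>0$ there is $K\ge1$ such that, for every $\eta\ge1$, some real-valued combination $f_\eta$ of words satisfies $|f_\eta-f|\le\epsilon f$. The words have lengths in $[2,K\eta]$, and the coefficients have total modulus at most $K$.*

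*Proof.* Truncate the series

$$\frac1{x-i}=\frac{r_+}\eta\sum_{j\ge0}\bigl(-i(1-1/\eta)\,r_+\bigr)^j$$

after $m$ terms. The coefficients have total modulus at most one, and the relative error is at most $e^{-m/\eta}$. Substitute this truncation and its conjugate in $f=(x-i)^{-1}(x+i)^{-1}g$, take the real part, and choose $m=\lceil C\eta\rceil$ with $C=C(f,\epsilon)$ large. ∎

For the next lemma write $x=\eta\tan(\vartheta/2)$. Then $e^{\pm i\vartheta}=-1\pm2ir_\mp$ and $r_+r_-=\cos^2(\vartheta/2)$.

**Lemma A.2.** *Let $K,J\ge1$ and $\eta\ge\max(K,2J)$. On continuous functions vanishing outside $(-J,J)$ there is a linear operator*

$$\mathcal T_Kf=r_+r_-\sum_{|j|\le K\eta}c_j(f)\,e^{ij\vartheta},\qquad|c_j(f)|\le\|f\|_\infty,$$

*such that, with $C$ depending only on $J$,*

$$|\mathcal T_Kf|\le C\|f\|_\infty\,\psi,\qquad|\mathcal T_Kf-f|\le\frac CK\bigl(\|f\|_\infty+\operatorname{Lip}f\bigr)\psi .$$

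*Proof.* Use the coordinate $z=\eta\vartheta/2$ on a circle of length $\pi\eta$. Let $\mathcal J$ be Jackson's kernel, the probability density proportional to $(\sin(p\vartheta/2)/\sin(\vartheta/2))^4$, with $p=\lceil K\eta/2\rceil$. Its degree is at most $K\eta$, and $\mathcal J(z)\le CK(1+K|z|)^{-4}$. Put $\mathcal T_Kf=r_+r_-\,(\mathcal J*f)$.

In the coordinate $z$, the function $f$ is supported in $|z|\le J$ and its Lipschitz constant is at most doubled. Hence $|\mathcal J*f-f|\le C\operatorname{Lip}f/K$.

For $|z|\le2J$ we have $|x|\le4J$ and $1-r_+r_-\le C/K$, which gives both bounds there. For $|z|\ge2J$ we have $f=0$ and $|\mathcal J*f|\le C\|f\|_\infty/(Kz^2)$. Both bounds then follow from $r_+r_-/z^2\le1/x^2$. ∎

The last lemma is a standard Chebyshev approximation; see [23].

**Lemma A.3.** *For $b>0$ and an integer $m\ge1$ there is a polynomial $p(y)=\sum_{j=0}^m a_jT_j(1-2y/b)$, with $a_j\ge0$ and $\sum a_j\le1$, such that $|p(y)-e^{-y}|\le b/m^2$ on $[0,b]$.*

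*Proof.* Let $X$ be the difference of two independent Poisson variables of mean $b/4$. With $\cos\theta=1-2y/b$ we have $e^{-y}=\mathbb E\cos(X\theta)=\mathbb E\,T_{|X|}(1-2y/b)$. Discard the event $|X|>m$, whose probability is at most $b/2m^2$. ∎

## Appendix B: Concentration for the circular ensembles

We prove (5.2) by Maurey's method [24]. It uses the convexity of the log-gas in its spacings, as in [25].

The spacings $g=(g_1,\dots,g_n)$, counted cyclically from the point labelled $1$, have a density $e^{-U}$ on the simplex $\sum g_j=n$. Since $-\log\sin z$ and $-\log(z^{-1}\sin z)$ are convex on $(0,\pi)$, the function $U+\beta\sum\log g_j$ is convex. With $s_j=|g_j-g_j'|/(g_j+g'_j)$ this gives

$$\frac{U(g)+U(g')}2-U\Bigl(\frac{g+g'}2\Bigr)\ge-\frac\beta2\sum_j\log(1-s_j^2)\ge\frac12\sum_js_j^2 .$$

By the Prékopa–Leindler inequality, any two measurable sets satisfy

$$\sigma_n(\mathcal G)\,\sigma_n(\mathcal B)\le\exp\Bigl(-\inf_{g\in\mathcal G,\,g'\in\mathcal B}\sum_js_j^2\Bigr). \tag{B.1}$$

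The function $\bar F$ depends only on $g$. We claim that

$$|\bar F(g)-\bar F(g')|\le C\rho^{1/3},\qquad\rho=\frac1n\sum_j|g_j-g_j'|\le2 . \tag{B.2}$$

Let $\xi,\xi'$ be periodic configurations with these spacings. Let $T$ be the increasing piecewise linear map taking the points of $\xi$ to the corresponding points of $\xi'$. The mean of $|T'-1|$ over a period is $\rho$, and

$$\bar F(g')=\frac1n\int_0^nF(\xi'-T(y))\,T'(y)\,dy .$$

Dropping the factor $T'$ costs at most $\rho$. Let $0<\epsilon\le1/2$. By the Hardy–Littlewood maximal inequality, all $y$ outside a set of relative measure $C\rho/\epsilon$ satisfy

$$|T(x)-T(y)-(x-y)|\le\epsilon|x-y|\quad\text{for every }x .$$

For these $y$,

$$\operatorname{dist}(\xi-y,\xi'-T(y))\le5\sum_{x\in\xi-y}\sqrt{\epsilon|x|}\,\psi(x).$$

The mean of the right side over $y$ is $C\sqrt\epsilon$. Choosing $\epsilon=\rho^{2/3}/4$ proves (B.2).

Each $g_j$ has mean one and a log-concave density on the half-line, so $\sigma_n(g_j^2)\le2$ [26]. The set

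$$\mathcal G=\Bigl\{\bar F\le m_F,\ \sum_jg_j^2\le8n\Bigr\}$$

therefore has probability at least $1/4$. Take $\mathcal B=\{\bar F\ge m_F+a\}$. For $g\in\mathcal G$ and $g'\in\mathcal B$, (B.2) gives

$$c\,na^3\le n\rho=2\sum_j(g_j-g_j')_+\le4\sum_js_jg_j\le4\Bigl(8n\sum_js_j^2\Bigr)^{1/2}.$$

Now (B.1) yields $\sigma_n(\mathcal B)\le4e^{-c_0na^6}$. Applying the same argument to $-F$ proves (5.2). ∎
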